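# The global landscape of the perturbed amplitude model under correlated measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perturbed amplitude model recovers $x\in\mathbb R^n$ from $y_j=|a_j\cdot x|$, $j=1,\dots,m$, by adding $\beta|u|^2$ to both the predicted and the observed intensities. Unlike the classical losses it depends on a choice of norm, so its landscape depends on the covariance of the $a_j$. We prove that its population landscape has no spurious local minimizers for any Gaussian covariance, even if $|u|$ is replaced by an arbitrary norm. If the covariance has condition number $\kappa$, the empirical landscape is benign for all signals simultaneously once $m\ge C\kappa^2n$. This rate is optimal: with $c\kappa^2n$ measurements, a single weakly measured direction creates spurious local minimizers. Taking the norm from the sample covariance restores the rate $O(n)$.

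## 1. Introduction

### 1.1. Background

In real phase retrieval one observes $y_j=|a_j\cdot x|$, $j=1,\dots,m$, and seeks $x\in\mathbb R^n$ up to sign. The classical nonconvex estimators minimize the intensity loss or the amplitude loss,
$$\sum_j\big((a_j\cdot u)^2-y_j^2\big)^2\qquad\text{or}\qquad\sum_j\big(|a_j\cdot u|-y_j\big)^2.\tag{1.1}$$
Gao, Sun, Wang and Xu [8] smoothed the second by a fixed perturbation. Cai, Huang, Li and Wang [3] let the perturbation move with the iterate. Their first perturbed amplitude model (PAM1) is
$$\frac1m\sum_{j=1}^m\Big(\sqrt{\beta|u|^2+(a_j\cdot u)^2}-\sqrt{\beta|u|^2+y_j^2}\Big)^2,\qquad\beta>0.\tag{1.2}$$
A landscape is called *benign* if $\pm x$ are its only local minimizers and its other critical points are strict saddles. The theorem of [3] states that (1.2) is benign with probability $1-O(m^{-2})$ when $x$ is fixed, $a_j\sim\mathcal N(0,I)$ and $m\ge Cn$.

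### 1.2. Prior arts and connections

Sun, Qu and Wright [12] proved that the intensity loss is benign with $O(n\log^3n)$ Gaussian measurements, and [6] reduced this to $O(n\log n)$. Modified losses reach $O(n)$ [4, 5]. McRae [10] obtained optimal guarantees for the overparametrized amplitude loss, including non-isotropic Gaussian measurements. Training dynamics under anisotropic covariance are studied in [2]. The passage from population to empirical landscapes is treated for smooth losses in [11], and it can fail for nonsmooth ones [13].

The losses (1.1) see $u$ only through the numbers $a_j\cdot u$. A linear change of variables therefore reduces $a_j\sim\mathcal N(0,\Sigma)$ to $\Sigma=I$. This fails for (1.2), because of the term $\beta|u|^2$. We ask:

*Does the landscape of PAM1 remain benign when the norm in the perturbation does not match the covariance of the measurements, and at what cost in samples?*

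We know of no earlier work on this question. From [3] we take the splitting into radial and angular derivatives and the convexity of the loss along rays. The angular argument there does not carry over, since it needs the perturbation to be constant on spheres.

### 1.3. Our contributions

For a norm $\|\cdot\|_\star$ on $\mathbb R^n$ and independent $a_j\sim\mathcal N(0,I)$, put
$$f(u)=\frac1m\sum_{j=1}^m\Big(\sqrt{\|u\|_\star^2+(a_j\cdot u)^2}-\sqrt{\|u\|_\star^2+y_j^2}\Big)^2,\qquad F=\mathbb Ef.\tag{1.3}$$
Whitening turns PAM1 with covariance $\Sigma$ into (1.3) with $\|u\|_\star^2=\beta\,u^\top\Sigma^{-1}u$. After rescaling $\beta$ we may assume $\kappa^{-1}I\preceq\Sigma\preceq I$, so that
$$\beta|u|^2\le\|u\|_\star^2\le\beta\kappa|u|^2.\tag{1.4}$$

**Theorem 1.1** (Informal). *For every norm, the population loss $F$ is benign. In particular this holds for PAM1 with any $\beta>0$ and any $\Sigma\succ0$.*

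**Theorem 1.2** (Informal). *If $m\ge C\kappa^2n$, then with probability $1-Ce^{-cm/\kappa^2}$ the loss $f$ is benign, simultaneously for all signals and all norms satisfying (1.4).*

**Theorem 1.3** (Informal). *The rate $\kappa^2n$ is optimal. For a covariance with one small eigenvalue and $\kappa^{3/2}n\le m\le c\kappa^2n$, with probability $1-O(1/n)$ PAM1 has a spurious local minimizer for some signal.*

Theorem 1.1 holds with little room to spare. When $|x|=1$ and $\|u\|_\star$ is large,
$$F(u)\approx\frac{\frac34(|u|^2-1)^2+|u|^2-(u\cdot x)^2}{\|u\|_\star^2}.$$
If $\|u\|_\star$ is nearly a multiple of $|u\cdot e|$ with $e\perp x$, this is constant on the half circle from $x$ to $-x$ through $e$. Terms of relative size $1/\kappa$ then decide the landscape. Theorem 1.1 says that they always have the favorable sign. They compete with sampling errors of size $\sqrt{n/m}$, which explains the rate $\kappa^2n$.

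We treat real measurements and PAM1 only. For a signal fixed in advance we show that $\kappa^2$ is still the right order in fixed dimension, but we do not determine the joint dependence on $\kappa$ and $n$.

### 1.4. Organization

Section 2 treats the population landscape and Section 3 the empirical one. Section 4 constructs spurious local minimizers. Three technical lemmas are proved in the appendices.

### 1.5. Notations

We write $|u|$ for the Euclidean norm and assume $n\ge2$. By homogeneity we take $|x|=1$. Only $y_j^2$ enters the loss, so from now on $y_j=a_j\cdot x$. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\beta$ unless stated otherwise.

We call $u$ *unstable* for $f$ if there is a smooth $\tilde f\ge f$ near $u$, with $\tilde f(u)=f(u)$, such that $\nabla\tilde f(u)\ne0$ or $\nabla^2\tilde f(u)$ has a negative eigenvalue. An unstable point is not a local minimizer. If $f$ is $C^2$ near an unstable critical point, that point is a strict saddle.

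## 2. The population landscape for an arbitrary norm

**Theorem 2.1.** *Let $\|\cdot\|_\star$ be any norm. Every $u\notin\{0,\pm x\}$ is unstable for $F$, and all one-sided directional derivatives of $F$ at $0$ are negative.*

### 2.1. Reduction to three variables

For $\sigma>0$ put
$$S=\sigma^2,\qquad P=\sqrt{S+z^2},\qquad Q=\sqrt{S+y^2},\qquad\ell(z,y,\sigma)=(P-Q)^2.$$
Let $\hat\Psi(u,\sigma)=\frac1m\sum_j\ell(a_j\cdot u,y_j,\sigma)$ and $\Psi=\mathbb E\hat\Psi$. Then $f(u)=\hat\Psi(u,\|u\|_\star)$. Replacing $u$ by $-u$ if necessary, write
$$u=\rho(\cos\theta\,x+\sin\theta\,e),\qquad0\le\theta\le\tfrac\pi2,\qquad R=\rho^2,\qquad D=R\sin^2\theta,$$
where $e\perp x$ is a unit vector. For a function $H(\rho,\theta,\sigma)$ and $p\in\mathbb R$, define
$$\partial H=\tfrac12(\rho H_\rho+\sigma H_\sigma),\qquad\mathcal A_pH=H_\theta+p\sigma H_\sigma,$$
$$\mathcal B_pH=H_{\theta\theta}+2p\sigma H_{\theta\sigma}+p^2\sigma^2H_{\sigma\sigma}-\sigma H_\sigma.$$

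**Lemma 2.1** (Eliminating the norm). *If $u\ne0$ is not unstable for $f$, then at $\sigma=\|u\|_\star$ and for some $p$,*
$$\partial\hat\Psi=0,\qquad\mathcal A_p\hat\Psi=0,\qquad\mathcal B_p\hat\Psi\ge0.\tag{2.1}$$
*The same holds for $F$ and $\Psi$.*

*Proof.* Choose a linear functional $\phi$ with $\phi(u)=\|u\|_\star$ and $|\phi|\le\|\cdot\|_\star$. Since $\sigma\ell_\sigma=-2S\ell/(PQ)\le0$, the function $\tilde f(v)=\hat\Psi(v,\phi(v))$ is a smooth majorant of $f$ near $u$, equal to $f$ at $u$. Its gradient must vanish and its Hessian must be positive semidefinite.

Differentiation along the ray gives the first condition. Along the circle of radius $\rho$, the function $\sigma=\phi$ satisfies $\sigma''=-\sigma$. This gives the other two, with $p=\sigma'/\sigma$. ∎

Along a ray, on which $z/\rho$ and $\sigma/\rho$ are constant, direct differentiation gives
$$\frac{d^2\ell}{dR^2}=\frac{Py^4}{2R^2Q^3}\ge0.\tag{2.2}$$

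### 2.2. The limiting profile

The function $\Psi$ depends only on $(R,D,S)$, and in these variables $\partial=R\partial_R+D\partial_D+S\partial_S$.

Let $\mathbb E_\lambda$ denote expectation over the arcsine law on $[0,1]$. For $0<D'<D$ and $\tau>0$, put
$$A=1-\lambda+\lambda R,\qquad B=D'\lambda(1-\lambda),$$
$$w=\tau\sqrt{S+B\tau^2},\qquad q=\frac S{S+B\tau^2},\qquad r=\sqrt{1-q}.$$
By the AM–GM inequality, $2\sqrt B\le A\sin\theta$. Define
$$\langle h\rangle=\int_0^D\mathbb E_\lambda\int_0^\infty h\,\tau e^{-A\tau^2/2-w}\,d\tau\,dD',\qquad M_l=\int_0^\infty\tau^le^{-A\tau^2/2-\sigma\tau}\,d\tau.$$

**Lemma 2.2** (The limiting profile). *We have*
$$\Psi=\langle1\rangle+2(1-R)^2\,\mathbb E_\lambda\big[\lambda(1-\lambda)(M_1+\sigma M_2)\big].$$

*Proof.* See Appendix A. ∎

For fixed $(\lambda,D')$, let $\nu$ be the probability measure in $\tau$ with density proportional to $wq\,\tau e^{-A\tau^2/2-w}$. Put
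$$\Theta=\tau\partial_\tau(A\tau^2/2+w)=A\tau^2+w(2-q).$$
We have $\tau\partial_\tau\log(wq)=\tau\partial_\tau\log r=q$. Integration by parts in $\tau$ therefore gives
$$\langle\Theta\rangle=2\langle1\rangle,\qquad\nu[\Theta r^l]=\nu\big[r^l(2+(l+1)q)\big],\qquad AM_{l+2}+\sigma M_{l+1}=(l+1)M_l\tag{2.3}$$
for $l\ge0$.

Let $\nu_0$ be the probability measure in $(\lambda,\tau)$ with density proportional to $\lambda(1-\lambda)\tau^3e^{-A\tau^2/2-\sigma\tau}$ relative to the arcsine law and $d\tau$. Set
$$\bar M=\mathbb E_\lambda[\lambda(1-\lambda)M_3],\qquad\gamma_0=(1-R)^2S\bar M,\qquad U=\nu_0[\sigma\tau],$$
$$G=2S+\nu_0[(1+A)(1+\sigma\tau)],\qquad\alpha=D\Psi_D,\qquad\gamma=-S\Psi_S.$$

We now differentiate Lemma 2.2. For the first term we use
$$\sigma\partial_\sigma w=wq,\qquad D'\partial_{D'}w=\tfrac12wr^2,\qquad D\partial_D\int_0^Dg\,dD'=\int_0^D(g+D'g')\,dD'.$$
For the second we use $\partial_\sigma(M_1+\sigma M_2)=-\sigma M_3$ and $2(M_1+\sigma M_2)=(S+A)M_3+A\sigma M_4$. With (2.3), the result is
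$$\begin{aligned}2\gamma&=\langle wq\rangle+2\gamma_0,\\2(\alpha-\gamma)&=\langle A\tau^2+wr^2\rangle-2\gamma_0,\\-\Psi_R&=\tfrac12\langle\lambda\tau^2\rangle+(1-R)G\bar M,\\\sigma^2\Psi_{\sigma\sigma}&=\langle wq(wq-r^2)\rangle+2\gamma_0(U-1),\\4D\gamma_D&=\langle wq(2-r^2(1+w))\rangle.\end{aligned}\tag{2.4}$$
In particular,
$$\partial\Psi=\tfrac12\langle(1-\lambda)\tau^2+wr^2\rangle-(1-R)\bar M\big(RG+(1-R)S\big).\tag{2.5}$$

### 2.3. Localization of $\rho$

**Lemma 2.3** (Radial critical points). *We have $\partial\Psi<0$ if $\rho<\max(\cos\theta,2/\pi)$. We have $\partial\Psi>0$ if $\rho\ge1$ and $u\ne x$.*

*Proof.* The second claim follows from (2.5), because $RG+(1-R)S\ge(1+R)S$.

For the first, let $z=a\cdot u$, $y=a\cdot x$ and $\chi(t)=(2S+t^2)/\sqrt{S+t^2}$. Then
$$\partial\Psi=\mathbb E\big[P(\chi(z)-\chi(y))\big].$$
Since $\chi'(t)=t^3(S+t^2)^{-3/2}$, the even function $\chi$ is convex and strictly increasing in $|t|$.

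If $\rho<\cos\theta$, Jensen's inequality gives $\mathbb E[\chi(y)\mid z]\ge\chi(z\cos\theta/\rho)>\chi(z)$ for $z\ne0$.

If $\rho<2/\pi$, write $|y|=\varrho|\cos\varphi|$, with $\varrho$ Rayleigh and $\varphi$ uniform and independent. Then
$$\frac{\mathbb E[P\chi(z)]}{\mathbb EP}\le\frac{\mathbb E[|z|\chi(z)]}{\mathbb E|z|}=\mathbb E\chi(\rho\varrho)<\mathbb E\chi(2\varrho/\pi)\le\mathbb E\chi(y)\le\frac{\mathbb E[P\chi(y)]}{\mathbb EP}.$$
The first and last steps are Chebyshev's association inequality: $P/|z|$ decreases in $|z|$, and $\mathbb E[P\mid y]$ is even and convex in $y$. The next-to-last step is Jensen's inequality in $\varphi$. ∎

For the rest of this section assume $\theta>0$ and $\partial\Psi=0$. Lemma 2.3 and (2.4) give
$$\max(\cos^2\theta,0.4)\le R\le A\le1,\qquad\alpha-\gamma=-R\Psi_R=\tfrac R2\langle\lambda\tau^2\rangle+R(1-R)G\bar M>0.\tag{2.6}$$
When $\theta<\pi/2$, put
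$$\zeta=\tan^2\theta,\qquad\mu=1+\min(\zeta/6,1/5).$$
The next two lemmas control the two terms of the limiting profile.

**Lemma 2.4** (The second term is small). *We have $U\le4$, $S\ge U^2/10$, and*
$$\frac{\gamma_0}{\alpha-\gamma}\le\frac\zeta{5.6+5.2U}.$$

*Proof.* By (2.3), $4=U+\nu_0[A\tau^2]\ge U+RU^2/S$. This gives the first two claims.

The quantity $M_3$ increases with $\lambda$, and $\mathbb E_\lambda[(1-\lambda)(\lambda-\frac14)]=0$. Hence $\mathbb E_\lambda[(1-\lambda)M_3]\le4\bar M$. Using $w\ge\sigma\tau$ and $wr^2\le B\tau^3/\sigma$ in (2.5), we obtain
$$R(1-R)G\bar M\le\tfrac12\langle(1-\lambda)\tau^2+wr^2\rangle\le\bar M\Big(2D+\frac{D^2U}{4S}\Big).$$
By (2.6) and $D\le R$,
$$\frac{\gamma_0}{\alpha-\gamma}\le\frac{(1-R)S}{RG}\le\frac D{R^2}\cdot\frac{2S+RU/4}{G^2}.$$
Here $D/R^2\le\zeta$ and
$$G\ge2S+(1+R)(1+U)\ge(2S+RU/4)+(1.4+1.3U).$$
The inequality $(s+t)^2\ge4st$ finishes the proof. ∎

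**Lemma 2.5** (A moment inequality). *For every $(\lambda,D')$,*
$$\nu\big[Aw+B\tau^2+wq-r^2\big]\le2\sqrt{(\mu-0.001)\,S\,\nu[A\tau^2]}.$$

*Proof.* See Appendix A. ∎

### 2.4. Negative curvature at critical points

**Theorem 2.2** (Negative curvature). *Let $0<\theta\le\pi/2$ and $\partial\Psi=\mathcal A_p\Psi=0$. Then $\mathcal B_p\Psi<0$. If moreover $S\ge\beta/4$, then $\mathcal B_p\Psi\le-c/S^2$ and $\gamma\ge cD/S$.*

*Proof.* Put $k=\alpha/\gamma>1$, $\xi=k-1$ and $d=\sqrt D$. We have $d_\theta=d\cot\theta$ and $d_{\theta\theta}=-d$. Thus $\mathcal A_p\Psi=0$ means $p=k\cot\theta$, and
$$\mathcal B_p\Psi=\cot^2\theta\,\big(d^2\Psi_{dd}+2kd\sigma\Psi_{d\sigma}+k^2\sigma^2\Psi_{\sigma\sigma}\big)-2(\alpha-\gamma).$$
We claim that
$$\mathcal B_p\Psi\le-0.08(\alpha-\gamma)-\frac{\cot^2\theta}{1200}\langle wqA\tau^2\rangle.\tag{2.7}$$
This is clear if $\theta=\pi/2$, so assume $\theta<\pi/2$.

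*Step 1: normalization.* Define $Y,Z,N,T$ by
$$\sigma^2\Psi_{\sigma\sigma}=2\gamma Y,\qquad4D\gamma_D=2\gamma(2-Z),\qquad N=3-Y-2Z,\qquad T=\xi Y-N.$$
Lemma 2.2 shows that $\Psi_{DD}\le0$, so $d^2\Psi_{dd}\le2\alpha$. Also $d\sigma\Psi_{d\sigma}=-4D\gamma_D$. Therefore
$$\mathcal B_p\Psi\le2\alpha\big(T/\zeta-\xi/k\big).\tag{2.8}$$
By (2.4), $2\gamma Z=\langle wqr^2(1+w)\rangle+4\gamma_0\ge0$. By (2.4), and then (2.3) with $l=0$,
$$2\gamma N=\big\langle wq\,(2+q-w(2-q))\big\rangle-2\gamma_0U=\langle wqA\tau^2\rangle-2\gamma_0U.$$

*Step 2: the first term of the profile.* We have $S(A\tau^2+wr^2)=wq(Aw+B\tau^2)$. The first two lines of (2.4) then give
$$0=S\xi\big(2(\alpha-\gamma)-2\xi\gamma\big)=\big\langle wq\,\big(\xi(Aw+B\tau^2)-S\xi^2\big)\big\rangle-2\gamma_0Sk\xi.$$
Adding this to $2\gamma(\xi Y-\mu N)$, we get
$$2\gamma(\xi Y-\mu N)=\Big\langle wq\,\Big(\xi(Aw+B\tau^2+wq-r^2)-S\xi^2-\mu A\tau^2\Big)\Big\rangle+2\gamma_0W,$$
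where $W=(\mu+\xi)U-\xi-Sk\xi$. Apply Lemma 2.5 and the AM–GM inequality for each $(\lambda,D')$. They show that the first term on the right is at most $-0.001\langle wqA\tau^2\rangle$.

*Step 3: the second term of the profile.* Since $0.2\xi^2-\xi+1.4>0$, we have $k(1.2+\xi)\le2.6+1.2k\xi$. Using $\mu\le1.2$ and Lemma 2.4,
$$\begin{aligned}kW&\le2.6U+\xi\big(1.2Uk-0.1U^2k^2-k\big)\\&\le2.6U+\xi(2.6-\xi)\le2.6U+1.69\le0.46\,(5.6+5.2U).\end{aligned}$$
Since $\gamma_0/\gamma=\xi\gamma_0/(\alpha-\gamma)$, Lemma 2.4 gives $\gamma_0W/\gamma\le0.46\,\zeta\xi/k$. With $N_1=\langle wqA\tau^2\rangle/(2\gamma)$, we have shown
$$\xi Y-\mu N\le0.46\,\zeta\xi/k-0.001N_1.$$

*Step 4: conclusion.* From $Z\ge0$ we get $T\le\xi(3-N)-N$, that is, $N\le(3\xi-T)/k$. Now $T=(\xi Y-\mu N)+(\mu-1)N$ and $3(\mu-1)\le\zeta/2$. Hence
$$\Big(1+\frac{\mu-1}k\Big)T\le0.96\,\zeta\xi/k-0.001N_1.$$
The factor on the left lies in $[1,1.2]$, so $T\le0.96\,\zeta\xi/k-N_1/1200$. With (2.8), this proves (2.7), and $\mathcal B_p\Psi<0$ follows from (2.6).

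If $S\ge\beta/4$, restrict the integrals to $1\le\sigma\tau\le2$, where $w\asymp q\asymp1$. This gives $\langle wq\rangle\gtrsim D/S$, $\langle\lambda\tau^2\rangle\gtrsim D/S^2$ and $\langle wqA\tau^2\rangle\gtrsim D/S^2$. The quantitative claims follow from (2.4), (2.6), (2.7) and $D(1+\cot^2\theta)=R$. ∎

**Remark 2.1.** As $\theta\to0$, Theorem 2.2 reduces to the convexity of $\sigma\mapsto M_1^{-1/2}$. This limiting case is an instance of Ball's theorem [1] on norms built from log-concave functions.

*Proof of Theorem 2.1.* There are three cases.

1. At the origin, the derivative in a direction $v\ne0$ is $-2\,\mathbb E\big[|a\cdot x|\sqrt{\|v\|_\star^2+(a\cdot v)^2}\big]<0$.
2. On the ray through $x$, the loss is strictly convex in $R$ by (2.2), and it is minimal at $R=1$. So $\partial\Psi\ne0$ at all other points of that ray, and Lemma 2.1 applies.
3. If $\theta>0$, Theorem 2.2 shows that the conditions of Lemma 2.1 cannot all hold. ∎

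## 3. The empirical landscape

**Theorem 3.1.** *Let $\beta>0$, $\kappa\ge1$ and $m\ge C\kappa^2n$. With probability at least $1-Ce^{-cm/\kappa^2}$, the conclusions of Theorem 2.1 hold for $f$, simultaneously for all $x\ne0$ and all norms satisfying (1.4).*

The norm may therefore depend on the data. This removes the dependence on $\kappa$ without any knowledge of $\Sigma$.

**Corollary 3.1.** *Let $a_j\sim\mathcal N(0,\Sigma)$ with any $\Sigma\succ0$, and replace $\beta|u|^2$ in (1.2) by $\frac\beta m\sum_j(a_j\cdot u)^2$. If $m\ge Cn$, the resulting loss is benign for all signals with probability at least $1-Ce^{-cm}$.*

*Proof.* After whitening, the sample covariance lies between $I/2$ and $2I$ with this probability. Apply Theorem 3.1 with $\beta/2$ and $\kappa=4$. ∎

### 3.1. Concentration of the derivatives

We have $S\Psi=\Phi(u,1/S)$, where
$$\Phi(u,\varepsilon)=\mathbb E\frac{(z^2-y^2)^2}{\big(\sqrt{1+\varepsilon z^2}+\sqrt{1+\varepsilon y^2}\big)^2},\qquad\Phi(u,0)=\tfrac34(R-1)^2+D.\tag{3.1}$$
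For $\varepsilon\in[0,4/\beta]$, all derivatives of the integrand grow polynomially. So $\Phi$ is smooth there, with dimension-free bounds on $|u|\le2$. It vanishes to second order at $u=x$. Writing $\delta=|u-x|$, we obtain
$$\big\|\nabla_u^i(\sigma\partial_\sigma)^l\Psi\big\|\lesssim\delta^{(2-i)_+}/S\qquad(i+l\le3,\ |u|\le2,\ S\ge\beta/4).\tag{3.2}$$

**Lemma 3.1** (Uniform concentration). *Let $L\ge1$, $S_1\ge\beta/4$ and $t\ge n/m$. With probability at least $1-Ce^{-mt}$, the following holds for all unit vectors $x,v$, all $|u|\le2$, all $S\in[S_1,2S_1]$ and all $i+l\le2$:*
$$S\,\partial_v^i(\sigma\partial_\sigma)^l(\hat\Psi-\Psi)\le\delta^{2-i}\Big(C_L(\sqrt t+St)+\frac C{LS}\Big).$$
*Here $\partial_v$ is the directional derivative in $u$, and $C_L$ also depends on $L$. For $i\le1$ the same bound holds for the absolute value.*

*Proof.* See Appendix B. ∎

**Remark 3.1.** The bound for $i=2$ is necessarily one-sided. Consider (1.2) with $\Sigma=I$, $m=Cn$ and $n\to\infty$. We use a single measurement, in the spirit of [9]. Let $j$ maximize $|y_j|$, and put $v=a_j/|a_j|$ and $u=x-(x\cdot v)v$. With probability tending to one, $|y_j|\asymp\sqrt{\log n}$ and $|u-x|=o(1)$.

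Both $P$ and $Q$ are convex in $u$, so the $i$-th summand has second derivative along $v$ at most $C(1+(a_i\cdot v)^2)-2Q\,\partial_v^2P$. For $i=j$ we have $\partial_v^2P\asymp n$. Hence $\partial_v^2f(u)\le C-c\sqrt{\log n}$.

Thus the strong convexity on a ball of dimension-free radius asserted in [3, Section 2.5] does not hold. The proof below avoids local convexity, so it also confirms that PAM1 is benign when $\Sigma=I$.

### 3.2. Transfer of the negative curvature

*Proof of Theorem 3.1.* Fix a small constant $\epsilon>0$. Apply Lemma 3.1 for each dyadic $S_1\in[\beta/4,4\beta\kappa]$ starting from $\beta/4$, with $L$ large and then $t=c/S_1^2$ with $c$ small. The condition $t\ge n/m$ follows from $m\ge C\kappa^2n$, and the failure probabilities sum to at most $Ce^{-cm/\kappa^2}$.

On the remaining event, for $\beta/4\le S\le4\beta\kappa$,
$$\partial_v^i(\sigma\partial_\sigma)^l(\hat\Psi-\Psi)\le\epsilon\,\delta^{2-i}/S^2,\tag{3.3}$$
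with absolute values when $i\le1$.

The $a_j$ span $\mathbb R^n$ almost surely, so the line $\mathbb Rx$ is handled as in Theorem 2.1. Suppose that (2.1) holds at a point with $\theta>0$. We derive a contradiction in three steps.

1. *We have $1/2<\rho<2$.* By (3.1), $S\partial\Psi$ is continuous in $(\rho,\theta,1/S)$ up to $1/S=0$, where it equals $\frac34(R^2-1)$. By Lemma 2.3 and compactness, it is at most $-c$ at $\rho=1/2$ and at least $c$ at $\rho=2$. By (3.3), $\partial\hat\Psi$ has the same signs at these two points of the ray. The claim follows from (2.2).

2. *There is a radial critical point of $\Psi$ nearby.* Let $(u_*,\sigma_*)$ be the point of the same ray at which $\partial\Psi=0$. By (2.2), $d^2\Psi/dR^2\gtrsim1/S$ for $1/2\le\rho\le2$. So (3.3) gives $|\rho-\rho_*|\lesssim\epsilon\delta/S$. Since $\cos\theta\le\rho_*\le1$, we have $|u_*-x|\asymp\theta$, and hence $\delta\asymp\theta$. Now (3.2) and (3.3) give
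$$\partial_\theta^i(\sigma\partial_\sigma)^l\hat\Psi(u,\sigma)-\partial_\theta^i(\sigma\partial_\sigma)^l\Psi(u_*,\sigma_*)\le C\epsilon\,\theta^{2-i}/S^2\qquad(i+l\le2),$$
again with absolute values when $i\le1$.

3. *The curvature is negative.* Let $p_*$ solve $\mathcal A_{p_*}\Psi(u_*,\sigma_*)=0$. At this point $|\Psi_\theta|\lesssim\theta/S$ by (3.2), and $-\sigma\Psi_\sigma=2\gamma\gtrsim\theta^2/S$ by Theorem 2.2. Hence $|p_*|\lesssim1/\theta$ and $|p-p_*|\lesssim\epsilon/(\theta S)$. Step 2, (3.2) and Theorem 2.2 yield
$$\mathcal B_p\hat\Psi(u,\sigma)\le\mathcal B_{p_*}\Psi(u_*,\sigma_*)+C\epsilon/S^2\le(C\epsilon-c)/S^2<0.$$

This contradicts (2.1). ∎

## 4. Spurious local minimizers below $\kappa^2n$ measurements

**Theorem 4.1.** *Consider PAM1 with $a_j\sim\mathcal N(0,\Sigma)$, where $\Sigma=I-(1-\kappa^{-1})ee^\top$ and $|e|=1$.*

1. *If $\kappa^{3/2}n\le m\le c\kappa^2n$, then with probability at least $1-C/n$ there is a signal for which the loss has a spurious local minimizer.*
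2. *Fix $n$ and $0\ne x\perp e$. If $\kappa\to\infty$ and $\kappa^{3/2}\le m=o(\kappa^2)$, the loss has a spurious local minimizer with probability tending to one.*

After whitening, the loss is (1.3) with $\|u\|_\star^2=\beta|u|^2+\beta(\kappa-1)(u\cdot e)^2$. For a unit vector $x\perp e$, put
$$u_\theta=\cos\theta\,x+\sin\theta\,e,\qquad V(\theta)=\beta\kappa f(u_\theta).$$
Fix $\theta_0\in(0,\pi/8]$. Constants in this section may depend on $\theta_0$.

### 4.1. Reduction to a half circle

**Lemma 4.1** (A dip of $V$ is a trap). *Let $t\ge n/m$, and assume that $\eta=\sqrt t+\kappa t+1/\kappa$ is sufficiently small. With probability at least $1-Ce^{-mt}$, the following holds for all unit $x\perp e$. If $\theta_0\le\theta_1<\theta_2<\theta_3\le\pi-\theta_0$ and*
$$\min\big(V(\theta_1),V(\theta_3)\big)-V(\theta_2)>C\eta^2,$$
*then $f$ has a spurious local minimizer.*

*Proof.* Consider the compact tube of points $u=u_\theta+h$ with $\theta_1\le\theta\le\theta_3$, $h\perp\partial_\theta u_\theta$ and $|h|\le1/4$. On it, $S=\|u\|_\star^2\asymp\kappa$ and $|\nabla\log S|\lesssim1$.

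Apply (3.1), and Lemma 3.1 with $L=1$ on $O(1)$ dyadic ranges. They show that on the tube $\beta\kappa f$ is within $C\eta$, in $C^1$, of
$$\frac{\Phi(u,0)}{(u\cdot e)^2}=1+\frac{\frac34(|u|^2-1)^2+|h'|^2}{(u\cdot e)^2}\ge1+c|h|^2.$$
Here $h'$ is the component of $h$ orthogonal to $x$ and $e$. Consequently
$$|V-1|\le C\eta,\qquad\beta\kappa f(u_\theta+h)\ge V(\theta)+c|h|^2-C\eta|h|.$$
On the part of the boundary where $|h|=1/4$, the last expression exceeds $V(\theta_2)$ because $\eta$ is small. On the two ends it exceeds $V(\theta_2)$ by hypothesis. So the minimum of $f$ over the tube is attained in the interior. It is positive, whereas $f(x)=0$. ∎

Let $g_j=a_j\cdot e$. We have $|4S\ell-(z^2-y^2)^2|\le(z^2+y^2)^3/S$, and at $u_\theta$,
$$z^2-y^2=2\sin\theta\,\big(yg\cos\theta+\tfrac12(g^2-y^2)\sin\theta\big).$$
Put $\Lambda=1+\frac1m\sum_j(y_j^6+g_j^6)$. On $[\theta_0,\pi-\theta_0]$ it follows that
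$$V(\theta)=V_0+V_1\cos2\theta+V_2\sin2\theta+O(\Lambda/\kappa),\tag{4.1}$$
where $V_0$ does not depend on $\theta$, and the real numbers $V_1,V_2$ are given by
$$-V_1+\mathrm iV_2=\frac1{8m}\sum_j(g_j+\mathrm iy_j)^4.$$

### 4.2. Producing a dip

*Proof of Theorem 4.1.* (1) Take $t=n/m$ and $\theta_0=\pi/8$. The assumptions give $\kappa\ge c^{-2}$, $1/\kappa\le\sqrt{ct}$ and $\sqrt t\le\kappa^{-3/4}$. Hence $\eta^2\lesssim\kappa^2t^2\le\kappa^{-1/4}\sqrt t$. For small $c$, both $1/\kappa$ and $\eta^2$ are therefore arbitrarily small multiples of $\sqrt t$.

We choose the signal from the measurements. Let $\mathsf A$ be the matrix whose rows are the projections of the $a_j$ onto $e^\perp$. It is independent of $g$. Put
$$H_j=g_j^3-3g_j,\qquad\hat H=H/|H|,\qquad b=\mathsf A^\top\hat H,\qquad x=-b/|b|.$$
Given $(g,b)$, the vector $y=\mathsf Ax$ has component $-|b|$ along $\hat H$ and is standard Gaussian on $\hat H^\perp$. With an auxiliary independent standard Gaussian variable $g_0$, we may thus write
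$$y_j=y_j'-\epsilon H_j,\qquad\epsilon=(|b|+g_0)/|H|,$$
where $y'\sim\mathcal N(0,I_m)$ is independent of $g$.

The quantities $V_1,V_2,\Lambda$ are polynomials in $\epsilon$. Their coefficients are empirical means of fixed polynomials in $(y_j',g_j)$. By Chebyshev's inequality and $\mathbb EH_j^2=6$, with probability $1-O(1/n)$ every coefficient is within $\sqrt t/100$ of its mean and $\sqrt t/3\le\epsilon\le\sqrt t$.

The constant and linear coefficients have means $0,0$ for $V_1$, and $0,-3$ for $V_2$. Therefore
$$V_2\le-0.9\sqrt t,\qquad|V_1|\le0.1\sqrt t,\qquad\Lambda\lesssim1.$$
By (4.1), both $V(\pi/8)$ and $V(3\pi/8)$ exceed $V(\pi/4)$ by at least $\sqrt t/6-C/\kappa$. Lemma 4.1 applies, since it is uniform in $x$.

(2) Take $t=(\log m)/m$. Then $\sqrt m\,(\eta^2+1/\kappa)\to0$, and $\Lambda$ is bounded in probability. The vector $\sqrt m\,(V_1,V_2)$ converges in law to a nondegenerate rotation-invariant Gaussian vector.

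The minimizer of $V_1\cos2\theta+V_2\sin2\theta$ is thus asymptotically uniform on $[0,\pi]$. With probability $1-2\theta_0/\pi-o(1)$, it lies in $(\theta_0,\pi-\theta_0)$ and the hypothesis of Lemma 4.1 holds with $\theta_1=\theta_0$ and $\theta_3=\pi-\theta_0$. Finally let $\theta_0\to0$. ∎

## Appendix A. Auxiliary estimates for Section 2

*Proof of Lemma 2.2.* We first show that
$$\frac12\int_0^\infty e^{-St/2}(1+At+Bt^2)^{-3/2}\,dt=\int_0^\infty\tau e^{-A\tau^2/2-w}\,d\tau.\tag{A.1}$$
By continuity we may assume $A^2>4B$. On the right, substitute $h=\tau^2/S$ and $t=Ah+2\sqrt{h(1+Bh)}$, so that the exponent is $-St/2$. Solving for $h$ gives
$$h=\frac{At+2-2\sqrt{1+At+Bt^2}}{A^2-4B},\qquad h'(0)=0,\qquad h''=\tfrac12(1+At+Bt^2)^{-3/2}.$$
The right side of (A.1) equals $\frac S2\int e^{-St/2}h'\,dt=\int e^{-St/2}h''\,dt$, as claimed.

Now $\Psi=R+1+2S-2\,\mathbb E[PQ]$. Insert
$$P=(2\pi)^{-1/2}\int_0^\infty\big(1-e^{-t_1P^2/2}\big)t_1^{-3/2}\,dt_1$$
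and the same formula for $Q$. In the resulting integrand, the only term that depends on $D$ is
$$\mathbb Ee^{-(t_1P^2+t_2Q^2)/2}=e^{-S(t_1+t_2)/2}(1+Rt_1+t_2+Dt_1t_2)^{-1/2}.$$
With $t_1=\lambda t$ and $t_2=(1-\lambda)t$, we find
$$\Psi-\Psi|_{D=0}=\int_0^D\mathbb E_\lambda\,\frac12\int_0^\infty e^{-St/2}(1+At+Bt^2)^{-3/2}\,dt\,dD'=\langle1\rangle.$$

At $D=0$ we have $\ell=(1-R)^2y^4/(P+Q)^2$. The Stieltjes transform of the semicircle law gives
$$\frac1{(P+Q)^2}=2\,\mathbb E_\lambda\frac{\lambda(1-\lambda)}{\lambda P^2+(1-\lambda)Q^2}=2\,\mathbb E_\lambda\frac{\lambda(1-\lambda)}{S+Ay^2}.$$
Finally, by (A.1) with $B=0$ and by (2.3),
$$\mathbb E\frac{y^4}{S+Ay^2}=\frac32\int_0^\infty e^{-St/2}(1+At)^{-5/2}\,dt=(3+2A\partial_A)M_1=3M_1-AM_3=M_1+\sigma M_2.\qquad∎$$

*Proof of Lemma 2.5.* Put $s=\sin\theta$, and recall that $2\sqrt B\le sA\le1$. Since $w\sqrt q=\sigma\tau$ and $A\le1$,
$$Aw+wq=(1+A)\sigma\tau+w(1-\sqrt q)(A-\sqrt q)\le(1+A)\sigma\tau+w(1-\sqrt q)^2.$$
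Also $B\tau^2=Sr^2+r^2B\tau^2$ and $Sr^2\le\frac12\sqrt B\,\sigma\tau$. Hence
$$Aw+B\tau^2+wq-r^2\le(1+A+sA/4)\,\sigma\tau+E-r^2,\tag{A.2}$$
where $E=w(1-\sqrt q)^2+r^2B\tau^2$.

*Step 1: $\nu[E]\le\nu[r^2]$.* From $\sqrt B\tau^2=wr$ we get $\Theta\ge w(1+r)^2$ and $B\tau^2\le wr/2$. Therefore
$$E\le\Theta r^2\Big(\frac{r^2}{(1+r)^2(1+\sqrt q)^2}+\frac18\Big)\le\Theta r^2\,\frac{1+r^4}5.$$
To check the last inequality, note that $(1+r)(1+\sqrt q)\ge2+r\sqrt q$, and distinguish two cases.

- If $r^2\notin[\frac12,\frac34]$, the bracket is at most $r^2/4+1/8$. The inequality follows from $(2r^2-1)(4r^2-3)\ge0$.
- If $r^2\in[\frac12,\frac34]$, then $(2+r\sqrt q)^2>5$, so the bracket is at most $r^2/5+1/8$. The inequality follows from $r^4-r^2+\frac38>0$.

By (2.3),
$$\nu[\Theta(r^2+r^6)]=\nu\big[5r^2-r^4(3-9r^2+7r^4)\big]\le5\nu[r^2],$$
because $3-9t+7t^2$ has no real root.

*Step 2: $\nu[\tau]^2\le0.85\,\nu[\tau^2]$.* The density of $\nu$ is proportional to $\tau^2\psi(\tau^2)$, where
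$$\psi(v)=(S+Bv)^{-1/2}\,e^{-Av/2}\,e^{-\sqrt{v(S+Bv)}}.$$
The function $\sqrt{v(S+Bv)}$ is increasing, with second derivative $-\frac{S^2}4(v(S+Bv))^{-3/2}$. So its derivative is completely monotone, and hence $\psi$ is completely monotone.

By Bernstein's theorem, $\psi$ is a mixture of decaying exponentials. Thus $\nu$ is a scale mixture of chi distributions with three degrees of freedom. By Cauchy–Schwarz, $\nu[\tau]^2\le\frac8{3\pi}\nu[\tau^2]$, and $\frac8{3\pi}<0.85$.

*Step 3: the constant.* By (A.2) and Steps 1 and 2, it remains to show that
$$\mu_0:=0.85\,\frac{(1+A+sA/4)^2}{4A}\le\mu-0.001.$$
The function $(1+5A/4)^2/(4A)$ is convex, and its maximum on $[0.4,1]$ is at $0.4$. So $\mu_0\le1.196$.

Next, (2.6) gives $(1-A)^2/(4A)\le(1-R)^2/(4R)\le0.15\zeta$. Expanding the square, we get $\mu_0\le0.85(1+0.15\zeta+0.266s)$. The concave function $s=\sqrt{\zeta/(1+\zeta)}$ lies below its tangent at $\zeta=16/9$, so $s\le0.656+0.081\zeta$. Hence $\mu_0\le0.999+\zeta/6$. The two bounds together prove the claim. ∎

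## Appendix B. Technical estimates for Section 3

We use the following consequence of Bernstein's inequality and chaining for processes with mixed tails [7, Theorem 3.5].

Let $\Xi_\vartheta$ be a process indexed by a subset of a ball of radius $C_0$ in $\mathbb R^{4n+1}$. Suppose that, for all integers $k\ge2$,
$$\mathbb E|\Xi_\vartheta|^k\le k!\,C_0^kS_1^{k-2},\qquad\mathbb E|\Xi_\vartheta-\Xi_{\vartheta'}|^k\le k!\,(C_0|\vartheta-\vartheta'|)^kS_1^{k-2}.\tag{B.1}$$
Let $t\ge n/m$. Then with probability at least $1-Ce^{-mt}$, the mean of $m$ independent copies is within $C'(\sqrt t+S_1t)$ of its expectation, uniformly in $\vartheta$. Here $C'$ depends only on $C_0$. Indeed, Talagrand's functionals $\gamma_2$ and $\gamma_1$ of the index set are $O(\sqrt n)$ and $O(n)$.

*Proof of Lemma 3.1.* By continuity we may assume $u\ne x$. Write
$$\partial_z^i(\sigma\partial_\sigma)^l\ell=(z-y)^{2-i}\,\omega_{il}(z/\sigma,y/\sigma).$$
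Explicitly,
$$\omega_{00}=\frac{(z+y)^2}{(P+Q)^2},\qquad\omega_{10}=\frac{2z(z+y)}{P(P+Q)},\qquad\omega_{20}=2-\frac{2SQ}{P^3}.$$
Applying $\sigma\partial_\sigma$ multiplies the first two by polynomials in $\sigma/P$ and $\sigma/Q$. So every $\omega_{il}$ is smooth and vanishes to second order at the origin. It is bounded if $i\le1$, while $-C(1+|y|/\sigma)\le\omega_{20}\le2$.

Put $h=(u-x)/\delta$ and $X=(a\cdot u,\,a\cdot x,\,a\cdot v,\,a\cdot h)$. Then
$$S\delta^{i-2}\,\partial_v^i(\sigma\partial_\sigma)^l\ell=S^2\,\Omega(X/\sigma),\qquad\Omega(X)=X_3^iX_4^{2-i}\omega_{il}(X_1,X_2).$$
Using a smooth cutoff, split $\Omega=\Omega_1+\Omega_2$, with $\Omega_1$ supported in $|X|^2\le2L$ and $\Omega_2$ supported in $|X|^2\ge L$. Let $\Omega_3=(|X|^2-L/2)_+$. With absolute constants,
$$\Omega_2\le C\Omega_3,\qquad|\Omega_2|\le C\Omega_3\ \text{ if }i\le1,\qquad|\Omega_2|+\Omega_3\le C|X|^6/L.$$
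The last bound gives $S^2\,\mathbb E(|\Omega_2|+\Omega_3)(X/\sigma)\le C/(LS)$. It therefore suffices to verify (B.1) for $\Xi=S^2\Omega_1(X/\sigma)$ and $\Xi=S^2\Omega_3(X/\sigma)$, indexed by $\vartheta=(u,x,v,h,\log(S/S_1))$.

Both $\Omega_1$ and $\Omega_3$ vanish at $0$ and are locally Lipschitz, with gradient at most $C_L\min(|X|^3,|X|)$. Let $X'$ correspond to $\vartheta'$, and put
$$\Gamma=|X|+|X'|+\frac{|X-X'|}{|\vartheta-\vartheta'|}.$$
Then both $|\Xi_\vartheta|$ and $|\Xi_\vartheta-\Xi_{\vartheta'}|/|\vartheta-\vartheta'|$ are at most $C_L\min(\Gamma^4,S_1\Gamma^2)$. The variable $\Gamma$ is sub-Gaussian with an absolute constant, so
$$\mathbb E\min(\Gamma^4,S_1\Gamma^2)^k\le S_1^{k-2}\,\mathbb E\Gamma^{2k+4}\le k!\,C^kS_1^{k-2}.$$
This proves (B.1). ∎

## References

[1] K. Ball, Logarithmically concave functions and sections of convex sets in $\mathbb R^n$, *Studia Math.* 88 (1988), 69–84.

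[2] G. Braun, H. Bao, W. Huang and M. Imaizumi, Spectral gradient descent mitigates anisotropy-driven misalignment: a case study in phase retrieval, arXiv:2601.22652.

[3] J.-F. Cai, M. Huang, D. Li and Y. Wang, The global landscape of phase retrieval I: perturbed amplitude models, arXiv:2112.07993.

[4] J.-F. Cai, M. Huang, D. Li and Y. Wang, The global landscape of phase retrieval II: quotient intensity models, arXiv:2112.07997.

[5] J.-F. Cai, M. Huang, D. Li and Y. Wang, Solving phase retrieval with random initial guess is nearly as good as by spectral initialization, arXiv:2101.03540.

[6] J.-F. Cai, M. Huang, D. Li and Y. Wang, Nearly optimal bounds for the global geometric landscape of phase retrieval, arXiv:2204.09416.

[7] S. Dirksen, Tail bounds via generic chaining, *Electron. J. Probab.* 20 (2015), no. 53.

[8] B. Gao, X. Sun, Y. Wang and Z. Xu, Perturbed amplitude flow for phase retrieval, arXiv:1904.10307.

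[9] K. Liu, Z. Wang and L. Wu, The local landscape of phase retrieval under limited samples, arXiv:2311.15221.

[10] A. D. McRae, Phase retrieval via overparametrized nonconvex optimization: nonsmooth amplitude loss landscapes, arXiv:2511.19045.

[11] S. Mei, Y. Bai and A. Montanari, The landscape of empirical risk for nonconvex losses, *Ann. Statist.* 46 (2018), 2747–2774.

[12] J. Sun, Q. Qu and J. Wright, A geometric analysis of phase retrieval, *Found. Comput. Math.* 18 (2018), 1131–1198.

[13] P. Wang, M. Díaz and L. Jiang, Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization, arXiv:2611.01384.
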